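# Double Sweep Optimized Schwarz Methods with Staggered Transmission Conditions: Hidden Overrelaxation in a Positive Definite Model Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Optimized Schwarz methods couple subdomains through Robin or higher order transmission conditions [8, 3]. On a decomposition into strips, one can solve from left to right and then back [9]. The resulting Double Sweep Optimized Schwarz Methods (DOSMs) include the sweeping preconditioners for wave problems [5].

Gander and Zhang [6] studied DOSM for a positive definite problem on $N$ thin strips; see also [7]. They derived the iteration matrix for arbitrary parameters, and then used the same conditions on all interfaces. Numerically, they found the convergence factor $1-O(N^{-2/3})$ for optimized Robin conditions, and $1-O(N^{-2})$ for perfectly matched layers (PMLs) whose width is proportional to that of the strips.

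We ask whether anything is lost by treating all interfaces alike. One would expect not, since the coefficients are constant and the strips are identical. For the parallel method with strips of fixed width, Dolean, Gander and Kyriakis [2] allow two Robin values on each interface, in either order, and the order does not affect their asymptotic rate.

For DOSM, a power of $N$ is lost. We give one condition to the odd subdomains and another to the even ones, and call such conditions *staggered*. The spectral radius is then governed by Young's relation for successive overrelaxation (SOR) [11], although the algorithm contains no relaxation step. Equal conditions give a relaxation parameter $\omega\le1$, and a suitable difference between them moves $\omega$ close to $2$.

We use the model problem of [6], with $\eta\ge0$ and overlap $L\ge0$:

$$\begin{aligned}&\eta u-\Delta u=f\quad\text{in }(-\tfrac L2,1+\tfrac L2)\times(0,\pi),\\&u=0\ \text{ at }y\in\{0,\pi\},\quad \mathcal B_1^lu=0\ \text{ at }x=-\tfrac L2,\quad \mathcal B_N^ru=0\ \text{ at }x=1+\tfrac L2.\end{aligned}\tag{1}$$

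Let $\|\rho\|_\infty$ be the largest spectral radius over frequencies up to order $N$. We prove the following bounds on $1-\|\rho\|_\infty$ as $N\to\infty$.

| Transmission conditions | Every uniform choice | An explicit staggered choice |
|---|---|---|
| PML of stretched width $O(1/N)$, $L=0$ | $\lesssim N^{-2}$ | $\gtrsim N^{-1}$ |
| Robin, $L=O(1/N)$ | $\lesssim N^{-2/3}$ | $\gtrsim N^{-1/2}$ |
| Second order, $L=O(1/N)$ | $\lesssim N^{-2/5}$ | $\gtrsim N^{-1/3}$ |
| Rational of degree $m$, $L=O(1/N)$ | $\lesssim N^{-2/(2m+1)}$ | $\gtrsim N^{-1/(m+1)}$ |

The middle column includes two-sided conditions, so the gain does not come from having more parameters. In the last column, as in the experiments of [6], each end subdomain uses its transmission condition on the outer boundary too.

For Robin conditions without overlap we prove two further results. For even $N$ we find the asymptotically best staggered rate, with its constant. It is attained by two parameters whose relative difference is only of order $N^{-1/4}$. For odd $N$ we obtain the exponent $1/2$ also with Dirichlet outer conditions.

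All results concern the stationary iteration. We claim no gain over Krylov acceleration, or over parameters that change from one iteration to the next [4].

## 2 Iteration Matrix for Staggered Conditions

Let $H:=1/N$ and $\Omega_j:=((j-1)H-\frac L2,jH+\frac L2)$. For the mode $\sin ky$, put $s:=\sqrt{k^2+\eta}$ and $h:=e^{-sH}$. As in [6], $s$ ranges over $[s_{\min},s_{\max}]$ with $s_{\min}=\sqrt{1+\eta}$. We assume that $s_{\max}H$ has a finite positive limit.

The conditions on $\Omega_j$ are $\mathcal B_j^l=-\partial_x+p_j^l$ and $\mathcal B_j^r=\partial_x+p_j^r$. Their reflection coefficients are

$$R_j^{l,r}:=e^{-Ls}\,\frac{p_j^{l,r}-s}{p_j^{l,r}+s},$$

and we assume that those on the interfaces lie in $(-1,1)$. By [6, Section 2], one double sweep multiplies the interface error by

$$T=(I-C)^{-1}D(I-A)^{-1}B.\tag{2}$$

Here $B=\operatorname{diag}(b_1,\dots,b_{N-1})$ and $D=\operatorname{diag}(d_2,\dots,d_N)$. The matrix $A$ consists of the subdiagonal $(a_2,\dots,a_{N-1})$, and $C$ of the superdiagonal $(c_2,\dots,c_{N-1})$.

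Rescaling the interface data changes $T$ by a similarity. If each condition is divided by its $p+s$, the formulas of [6] become

$$a_j=\frac{(1-R_j^rR_{j+1}^l)h}{1-R_j^lR_j^rh^2},\qquad b_j=\frac{R_{j+1}^l-R_j^lh^2}{1-R_j^lR_j^rh^2}.\tag{3}$$

One obtains $c_j,d_j$ by exchanging $l$ and $r$ and replacing $j+1$ by $j-1$. We write $\rho$ for the spectral radius of $T$, and $\|\rho\|_\infty:=\max_s\rho$.

The conditions are *uniform* if $R_j^l=R^l$ and $R_j^r=R^r$ on all interfaces. They are *staggered* if $R_j^l=R_j^r=R_j$, where $R_j$ depends only on the parity of $j$. Except in Section 7, staggering includes the two outer conditions. With $r:=R_1R_2$ we then have

$$a_j=c_j=\frac{(1-r)h}{1-R_j^2h^2},\qquad b_j=d_j=\frac{R_{j+1}-R_jh^2}{1-R_j^2h^2}.\tag{4}$$

Asymptotic statements refer to large $N$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $N$ or $s$.

## 3 Eigenvalues of the Iteration Matrix

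We reduce the eigenvalue problem to a three-term recurrence, as was done for the parallel method in [1]. The equation $\zeta Ty=y$ is equivalent to

$$x_j=a_jx_{j-1}+b_jy_j,\qquad y_{j-1}=a_jy_j+\zeta b_jx_{j-1},\qquad j=1,\dots,N,\tag{5}$$

with $x_0=y_N=0$. Two of these equations merely define $y_0$ and $x_N$. Equivalently,

$$a_j\binom{x_j}{y_j}=M_j\binom{x_{j-1}}{y_{j-1}},\qquad M_j:=\begin{pmatrix}a_j^2-\zeta b_j^2&b_j\\-\zeta b_j&1\end{pmatrix}.$$

The nonzero eigenvalues of $T$ are therefore the reciprocals of the roots of $F_N(\zeta):=(M_N\cdots M_1)_{22}$.

Let $\alpha:=a_1a_2>0$ and $\beta:=b_1b_2$. The matrix $M_2M_1$ has determinant $\alpha^2$ and trace

$$\Theta=(1-\zeta\beta)^2+\alpha^2-\zeta(a_1^2b_2^2+a_2^2b_1^2).$$

Hence $F_{N+2}=\Theta F_N-\alpha^2F_{N-2}$, and $F_0=F_1=1$. It follows that $F_N=\det K(\zeta)$, where $K$ is tridiagonal of size $n:=\lfloor N/2\rfloor$. Its off-diagonal entries are $-\alpha$, and its diagonal is $(\varphi,\Theta,\dots,\Theta)$ with

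$$\varphi:=\begin{cases}F_2=1-\zeta\beta,&N\text{ even},\\F_3=(1-\zeta\beta)^2-\zeta a_2^2b_1^2,&N\text{ odd}.\end{cases}\tag{6}$$

Next, put $E:=1-\alpha-\beta$, $G:=a_1b_2+a_2b_1$ and $g:=h^2(R_1-R_2)^2$, and let

$$\Delta:=(1-R_1^2h^2)(1-R_2^2h^2)=(1-rh^2)^2-g.$$

From (4) we obtain

$$\begin{aligned}\alpha\Delta&=(1-r)^2h^2,&\beta\Delta&=r(1-h^2)^2-g,\\E\Delta&=(1-h^2)(1-r)(1+rh^2),&G\Delta&=(1-h^2)(1-r)h(R_1+R_2).\end{aligned}\tag{7}$$

In particular $E>0$. We define $\mu:=G/E$ and $\chi:=(1-\alpha+\beta)/E$. Then

$$\mu=\frac{h(R_1+R_2)}{1+rh^2},\qquad\chi=\frac{(1+r)(1-rh^2)}{(1-r)(1+rh^2)}\,(1-\kappa),\qquad\kappa:=\frac{2g}{(1-h^2)(1+r)(1-rh^2)}.\tag{8}$$

The number $\kappa\ge0$ measures the staggering. The factor in front of $1-\kappa$ is at least $\min\{1,\frac{1+r}{1-r}\}$. We also have

$$1-\mu^2=\frac{\Delta}{(1+rh^2)^2}>0,\qquad E^2(1-\mu^2)=4\alpha\sinh^2(sH).$$

Since $1-\alpha=E(1+\chi)/2$ and $-\beta=E(1-\chi)/2$, the polynomial $P:=\Theta-2\alpha$ is

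$$P(\zeta)=(1-\alpha-\zeta\beta)^2-\zeta G^2=E^2\Big[\tfrac14\big(1+\chi+\zeta(1-\chi)\big)^2-\zeta\mu^2\Big].\tag{9}$$

With $\varepsilon:=\sqrt{1-\mu^2}/s$, this gives

$$\frac{P(e^{2t})}{\alpha}=\frac{4\sinh^2(sH)}{s^2\varepsilon^2}\,e^{2t}\big[(\cosh t-\chi\sinh t)^2-\mu^2\big].\tag{10}$$

Finally, we define $\psi$ by $\Theta=2\alpha\cosh\psi$, with $\operatorname{Re}\psi\ge0$ and $|\operatorname{Im}\psi|\le\pi$. Thus $P=4\alpha\sinh^2(\psi/2)$.

## 4 Roots of the Polynomial $F_N$

**Theorem 1** *Let the conditions be staggered with $\chi>-1$, and set $\omega:=2/(1+\chi)$. Let $\rho_Y$ be the largest modulus of a root $\lambda$ of Young's equation*

$$(\lambda+\omega-1)^2=\lambda\omega^2\mu^2.\tag{11}$$

*Then $\rho\le\rho_Y$ for every $N\ge2$, and $\rho\to\rho_Y$ if $N\to\infty$ in (2) with $h,R_1,R_2$ held fixed. For even $N$, every eigenvalue of modulus greater than $|\omega-1|$ is positive.*

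*Proof* We have $\alpha<1$ and $\rho_Y\ge|\omega-1|=|\beta|/(1-\alpha)$. By (9), the roots of $P$ are the reciprocals of the nonzero roots of (11).

Suppose that $K(\zeta)v=0$ with $\|v\|=1$, and set $v_{n+1}:=0$. Then $\zeta$ is a root of the real polynomial

$$q:=v^*Kv=\alpha\sum_{i=1}^n|v_{i+1}-v_i|^2+(\varphi-\alpha)|v_1|^2+P\sum_{i=2}^n|v_i|^2.$$

It has degree at most two, its quadratic coefficient lies in $[0,\beta^2]$, and $q(0)\ge(1-\alpha)^2$. A non-real root therefore satisfies $|\zeta||\omega-1|\ge1$.

Now let $\zeta$ be real with $|\zeta|\rho_Y<1$, so that $P(\zeta)>0$ and $1-\alpha-\zeta\beta>0$. For even $N$ this gives $q(\zeta)>0$. The same two inequalities hold whenever $\zeta<0$ and $|\zeta||\omega-1|<1$, which proves the last assertion of the theorem.

For odd $N$ and $\zeta\ge0$ we again have $q(\zeta)>0$, because

$$\varphi-\alpha=P+\alpha(1-\alpha)+\zeta a_1^2b_2^2.$$

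For odd $N$ and $\zeta<0$, the Cauchy–Schwarz inequality gives

$$\varphi(\Theta-\varphi)=\big((1-\zeta\beta)^2+|\zeta|a_2^2b_1^2\big)\big(\alpha^2+|\zeta|a_1^2b_2^2\big)\ge\alpha^2\big(|1-\zeta\beta|+|\zeta\beta|\big)^2\ge\alpha^2.$$

The pivots of $K$ are $\varphi_1=\varphi$ and $\varphi_{i+1}=\Theta-\alpha^2/\varphi_i$. By induction they are all at least $\varphi>0$, so $K$ is nonsingular. This proves $\rho\le\rho_Y$.

The argument used for $q$ also applies to $P$ plus any nonnegative constant. Hence $\Theta\notin[-2\alpha,2\alpha]$ for $|\zeta|\rho_Y<1$, and

$$\operatorname{Re}\psi\text{ is positive and harmonic for }|\zeta|\rho_Y<1,\qquad\psi(0)=\log(1/\alpha).\tag{12}$$

For the limit we use a standard argument from potential theory, cf. [10]. We may assume $\rho_Y>0$. Suppose that along a subsequence of fixed parity, $F_N$ has no roots in a fixed disc about $0$ of radius greater than $1/\rho_Y$. The functions $n^{-1}\log|\alpha^{-n}F_N|$ are harmonic and bounded above in this disc, and they equal $\log(1/\alpha)$ at $0$. A subsequence therefore has a harmonic limit.

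On the connected set $\{\Theta\notin[-2\alpha,2\alpha]\}$ we have $\alpha^{-n}F_N=C_+e^{n\psi}+C_-e^{-n\psi}$, where $C_+$ is analytic and $C_+(0)=1$. The limit thus equals $\operatorname{Re}\psi$ on a dense subset of the disc, and hence on all of it. But $\operatorname{Re}\psi$ is nonnegative, is positive at $0$, and vanishes at a root of $P$ in the disc. This contradicts the minimum principle. □

Since $|\mu|<1$, we have $\rho_Y<1$ exactly when $0<\omega<2$ [11], that is, when $\kappa<1$. If $R_1=R_2$, then $\kappa=0$ and $\omega\le1$. We will instead make $\kappa$ slightly smaller than $1$ at the low frequencies.

**Lemma 1** *Let the conditions be staggered.*

*(i) If $t>0$, $\chi\ge\tanh t$ and $\chi\sinh t\le1-|\mu|$, then $\rho_Y\le e^{-2t}$.*

*(ii) If $N\ge4$ is even, $t\in\mathbb R$ and $\rho<e^{-2t}$, then*

$$e^{2t}\big[(\cosh t-\chi\sinh t)^2-\mu^2\big]>-\pi^2\varepsilon^2.\tag{13}$$

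*Proof* (i) The roots of (11) are the squares of the roots of $z^2-\omega|\mu|z+\omega-1$. The latter lie in $|z|\le e^{-t}$ if $\omega-1\le e^{-2t}$ and $\omega|\mu|e^{-t}\le e^{-2t}+\omega-1$. These conditions read $\chi\ge\tanh t$ and $|\mu|\le\cosh t-\chi\sinh t$.

(ii) All pivots of $K(0)$ equal $1$. Since $\det K$ does not vanish on $[0,e^{2t}]$, the matrix $K(e^{2t})$ is positive definite. Its trailing block of size $n-1$ has the eigenvalue $P+4\alpha\sin^2(\pi H)$, which must be positive. Now use (10). □

For $\kappa<1$, expressing $g$ through $\kappa$ in $\Delta$ yields

$$\frac{1-\mu^2}{\chi}=\frac{1-r}{(1+r)(1+rh^2)}\Big[1-rh^2+\frac{\kappa}{1-\kappa}\,\frac{(1-r)(1+h^2)}2\Big].\tag{14}$$

As $1-rh^2\ge(1-r)/2$, the bracket is at least $\frac{1-r}{2(1-\kappa)}$. We apply Lemma 1(i) with $\sinh t=\min\{\chi,\frac{1-\mu^2}{2\chi}\}$ and obtain, for $\kappa<1$ and $r\ge-\frac12$,

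$$1-\rho\ \ge\ 1-\rho_Y\ \gtrsim\ \min\Big\{1-\kappa,\ (1-r)(1-rh^2)+\frac{(1-r)^2}{1-\kappa}\Big\}.\tag{15}$$

## 5 Asymptotic Study of the Convergence Factor

A condition has *degree at most $m$* if its reflection coefficient is $e^{-Ls}Q(s)/Q(-s)$ for a real polynomial $Q$ of degree at most $m$. Robin conditions have $Q=p-s$. Second order conditions have $Q=\tilde p_0+\tilde p_2(s^2-\eta)-s$. For a PML of stretched width $\ell$, which is $D+\bar\sigma$ in the notation of [6], the reflection coefficient without overlap is $e^{-2s\ell}$.

We first bound what uniform conditions can achieve.

**Theorem 2** *Let the conditions be uniform, with any real outer conditions for which the subdomain problems are well posed.*

*(i) For $L=0$ and PMLs of stretched widths $\ell^l,\ell^r$, we have $1-\|\rho\|_\infty\lesssim(\ell^l+\ell^r+H)^2$.*

*(ii) For $L=O(H)$ and conditions of degree at most $m$, with $m\ge1$ fixed, we have $1-\|\rho\|_\infty\lesssim N^{-2/(2m+1)}$, uniformly in their coefficients.*

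*Proof* Put $r:=R^lR^r$. By (3), the interior coefficients satisfy

$$a_j=c_j=a:=\frac{(1-r)h}{1-rh^2},\qquad bd=\frac{r(1-h^2)^2}{(1-rh^2)^2}.$$

We claim that

$$\rho\ge\frac{|r|}{r+X},\qquad X:=\Big(1+\frac{16\pi^2}{s^2}\Big)\frac{(1-r)(1-rh^2)}{(1+h)^2}.\tag{16}$$

The identity $(1+rh)^2=r(1+h)^2+(1-r)(1-rh^2)$ shows that the denominator is positive, and at least $\frac14$ if $r\ge0$.

To prove (16), we may assume $r\ne0$ and, by continuity, $d_N\ne0$. Let $J:=I-A$. The number $bd/x$ is an eigenvalue of $T$ if the symmetric matrix

$$W(x):=dJD^{-1}J^T-xB/b$$

is singular. This matrix differs from $JJ^T-xI$ only in its first and last diagonal entries, and at $x=0$ only in the last. The second smallest eigenvalue of $W(0)$ is therefore positive.

Since $JJ^T\le\operatorname{tridiag}(-a,1+a^2,-a)$, the fourth smallest eigenvalue of $JJ^T$ is at most $x_*:=(1-a)^2+16\pi^2aH^2$. So the second smallest eigenvalue of $W(x_*)$ is nonpositive. It follows that $W$ is singular somewhere in $(0,x_*]$, and $\rho\ge|bd|/x_*$. Inserting $1-a=(1-h)(1+rh)/(1-rh^2)$ and $h/(1-h)^2\le(sH)^{-2}$ gives (16).

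For $r\ge0$, (16) implies $1-\rho\lesssim(1-r)(1-rh^2)$. At $s=s_{\min}$ this proves (i).

For (ii), let $z_i$ be the at most $2m$ zeros of $Q^lQ^r$, counted with multiplicity, and set

$$e(s):=sH+\sum_i\min\{s/|z_i|,|z_i|/s\}.$$

Then $1-|r|\lesssim e(s)$. If $s\ge20$, $e(s)$ is small and $r<0$, then (16) gives $\rho>1$. Hence $1-\rho\lesssim e(s)^2$ for all $s\ge s_0:=\max\{20,s_{\min}\}$.

Suppose that (ii) fails. Along a sequence we can then choose $\delta\le1-\|\rho\|_\infty$ with $\delta\to0$ and $\delta N^{2/(2m+1)}\to\infty$. For a small constant $c_0$, each point of $[s_0,c_0N\sqrt\delta]$ must lie within a factor $O(\delta^{-1/2})$ of some $|z_i|$.

We pass to a subsequence on which any two of the numbers $1,N,|z_i|$ are either comparable or have a ratio tending to $0$ or $\infty$. We then count the logarithmic length of this interval that the zeros can cover.

- A zero with $|z_i|\lesssim1$ covers at most $\frac12\log(1/\delta)+O(1)$.
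- A zero with $|z_i|\gtrsim N$ covers $O(1)$.
- Zeros with $1\ll|z_i|\ll N$ fall into groups of comparable modulus, and each group covers at most $\log(1/\delta)+O(1)$.

Each such group contains at least two zeros. Indeed, an isolated zero would be real, and positive because $|r|<1$. At one of the frequencies $z_i/2$ and $2z_i$ we would have $r=-\frac13+o(1)$, and (16) would give $\rho\ge3-o(1)$.

Summing the lengths gives $\log(N\sqrt\delta)\le m\log(1/\delta)+O(1)$, which contradicts the choice of $\delta$. □

For all staggered conditions we use one rule. Given $S>0$ and a fixed $\tau>0$, define two lengths by

$$\ell_1=\frac{S+w}2,\qquad\ell_2=\frac{S-w}2,\qquad w=\sqrt{H(S+H)(1-\tau S)}.\tag{17}$$

Consider first Robin conditions with $p_j=1/\ell_j$ and $L=0$. Put $c:=\cosh(sH)$, $\sigma:=\sinh(sH)/s$ and $U:=1+s^2\ell_1\ell_2$. For any two lengths with sum $S$ and difference $w$, we find from (8) that

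$$\frac{1-r}{1+r}=\frac{sS}U,\qquad\mu=\frac{2-U}{cU+s^2S\sigma},\qquad\kappa=\frac{w^2}{\sigma U(\sigma U+cS)}.\tag{18}$$

If (17) holds with $H\ll S\ll1$, then $r\ge-(R_1-R_2)^2/4\ge-w^2/S^2\to0$. Moreover,

$$\kappa\le\frac{1-\tau S}U\ \text{ for all }s,\qquad1-\kappa=\tau S+O(s^2S^2)\ \text{ for }sS\lesssim1.\tag{19}$$

**Theorem 3** *Let the conditions be staggered, with $\ell_1,\ell_2$ given by (17). Then $1-\|\rho\|_\infty\ge1-\|\rho_Y\|_\infty\gtrsim S$ in each of the following cases.*

*(i) $L=0$, $2H\le S\le\frac12$, $\tau=1$, and the conditions are PMLs of stretched widths $\ell_1,\ell_2$.*

*(ii) $L=O(H)$, $m\ge1$ is fixed, $S\asymp N^{-1/(m+1)}$, and the conditions are given by*

$$Q_j(s)=(\ell_j^{-1}-s)\prod_{i=2}^m(S^{-i}-s),\qquad j=1,2.$$

*Proof* (i) Here $w<S$, $r=e^{-2sS}$ and

$$\kappa=\frac{\sinh^2(sw)}{\sinh(sH)\,\sinh(s(S+H))\,\cosh(sS)}.$$

The function $\sinh(x)/x$ is increasing and log-convex, and $w$ is at most the mean of $H$ and $S+H$. Hence $\kappa\le1-S$. For $sS\le1$ we have $1-\kappa\lesssim S+s^2S^2\lesssim sS$ and $1-r\gtrsim sS$. For $sS\ge1$ we have $1-r\gtrsim1$. The claim follows from (15).

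(ii) Let $r_0,\kappa_0$ be the Robin quantities in (18). Both Robin reflection coefficients are now multiplied by

$$\phi:=e^{-Ls}\prod_{i=2}^m\frac{1-sS^i}{1+sS^i}\in[-1,1].$$

Thus $r=\phi^2r_0\ge-o(1)$ and

$$\frac\kappa{\kappa_0}=\frac{\phi^2(1+r_0)(1-r_0h^2)}{(1+\phi^2r_0)(1-\phi^2r_0h^2)}.$$

This ratio increases with $\phi^2$, so $1-\kappa\ge1-\kappa_0\ge\tau S$. It remains to bound the second entry in (15).

Let $sS\le1$. Then $r_0>0$, $1-r\ge1-r_0\gtrsim sS$ and $1-\phi^2\lesssim sS^2$. Consequently

$$\frac\kappa{\kappa_0}\ge\phi^2\Big(1+\frac{1-\phi^2}{1-r_0}\Big)^{-1}=1-O(S).$$

By (19), $1-\kappa\lesssim sS$, and therefore $(1-r)^2/(1-\kappa)\gtrsim S$.

Let $sS\ge1$. We show that $(1-r)(1-rh^2)\gtrsim S$, which is clear if $r\le0$. For $r>0$ we use $1-rh^2\ge\max\{1-r,1-h^2\}$ and

$$1-r\gtrsim\min\{sS^i,(sS^i)^{-1}\},\qquad i=1,\dots,m.$$

If $s\le S^{-m}$, one of the $S^{-i}$ is within a factor $S^{-1/2}$ of $s$, so $(1-r)^2\gtrsim S$. If $s\ge S^{-m}$, then $(1-r)(1-h^2)\gtrsim S^{-m}H\asymp S$. □

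*Remark 1* The exponent in Theorem 2(ii) is sharp. Take $R_1=R_2$ with zeros $z_i=\delta^{1/2-i}$, $i=1,\dots,m$, where $\delta=N^{-2/(2m+1)}$. Then $(1-r)^2\gtrsim\delta$ for $s\le z_m$ and $(1-r)(1-h^2)\gtrsim\delta$ for $s\ge z_m$, so (15) gives $1-\|\rho\|_\infty\gtrsim\delta$. This proves the exponents $2/3$ and $2/5$ observed in [6]. The exponent $1/3$ reported there for uniform second order conditions with minimal overlap cannot persist as $N\to\infty$.

## 6 The Best Staggered Robin Parameters

To find the optimal constant, we need the limit of $F_N$ at bounded frequencies.

**Lemma 2** *Let the conditions be staggered, and let $N\to\infty$ through even values, with $s\to s_*\in(0,\infty)$, $R_1,R_2\to1$ and $\chi/\varepsilon\to\xi\in[-\infty,\infty]$. If $\xi$ is finite, then locally uniformly in $x\in\mathbb C$,*

$$\frac{F_N(e^{2\varepsilon x})}{nE\alpha^{n-1}}\to\frac{\sinh\gamma}\gamma,\qquad\gamma^2=x^2-2\xi x+s_*^2.\tag{20}$$

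*If $\xi=-\infty$, then eventually $\rho>1$. In all cases, $1-\rho\le(2+o(1))\,\varepsilon\sqrt{s_*^2+\pi^2}$.*

*Proof* Note that $\varepsilon\to0$. Solving the recurrence for $F_N$ gives

$$\frac{F_N}{\alpha^n}=\frac{\varphi-\alpha}\alpha\,\frac{\sinh n\psi}{\sinh\psi}+\frac{\cosh((n-\frac12)\psi)}{\cosh(\psi/2)}.$$

Let $\xi$ be finite. Then (10) shows that $(n\psi)^2\to\gamma^2$. Also $\varphi-\alpha=E+\beta(1-\zeta)\sim E$, and by (7),

$$\frac{nE}\alpha=\frac{n(1-h^2)(1+rh^2)}{(1-r)h^2}\to\infty.$$

This proves (20). The limit vanishes at the roots of $x^2-2\xi x+s_*^2+j^2\pi^2$, $j\ge1$. For $j=1$, one root has real part at most $\sqrt{s_*^2+\pi^2}$, and Hurwitz's theorem gives the bound on $1-\rho$.

If $\xi=\pm\infty$, the intermediate value theorem provides $t$ with the sign of $\xi$ and $|t|\le\varepsilon$ such that

$$\cosh t-\chi\sinh t=1-(s_*^2+\pi^2)\varepsilon^2.$$

This violates (13), so $\rho\ge e^{-2t}$. □

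**Theorem 4** *Let $L=0$, $\tau:=\sqrt{1+\eta+\pi^2}$ and $\vartheta:=\tanh(s_{\max}H/2)/s_{\max}\asymp N^{-1}$. For staggered Robin conditions and $N\to\infty$ through even values,*

$$\inf_{p_1,p_2>0}\|\rho\|_\infty=1-(4+o(1))\sqrt{\tau\vartheta}.$$

*This asymptotic value is attained by $p_j=1/\ell_j$, with $S=2\sqrt{\vartheta/\tau}$ in (17).*

*Proof* We begin with the stated parameters. Fix $\theta\in(0,1)$ and put $t:=\theta\tau S$. Since $2\tau S=4\sqrt{\tau\vartheta}$, it suffices to show that eventually $\rho\le e^{-2t}$ along any sequence of frequencies. By (8) and (19),

$$\chi\ge(1-o(1))\tau S\ge\tanh t.$$

Passing to a subsequence leaves three cases.

First, let $s\to s_*<\infty$. Then (18) and (19) give $\varepsilon\sim S$ and $\chi\sim\tau S$, so $0<\omega-1\le e^{-2t}$. By Theorem 1, any eigenvalue of modulus greater than $e^{-2t}$ lies in $(e^{-2t},1)$. But $\xi=\tau$ and $s_*^2+\pi^2\ge\tau^2$, so all zeros of the limit in (20) have real part $\tau$. This excludes such eigenvalues.

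Second, let $s\to\infty$ with $sS$ bounded. By (14) and (19),

$$\frac{1-|\mu|}\chi\gtrsim\frac{(1-r)^2}{1-\kappa}\gtrsim sS\gg t,$$

and Lemma 1(i) applies.

Third, let $sS\to\infty$. We have $|\mu|\le1/c$ by (18), and $(1-rh^2)/(1+rh^2)\ge\tanh(sH)$. Since $U\sim s^2S^2/4$ and $\tanh(sH/2)/s$ is decreasing, (14) gives

$$\frac{1-|\mu|}\chi\ge\frac{sS}U\tanh\frac{sH}2\ge(1-o(1))\frac{4\vartheta}S=(1-o(1))\tau S.$$

Lemma 1(i) applies again.

For optimality, consider any sequence of parameters with $1-\|\rho\|_\infty\gtrsim N^{-1/2}$. Let $S$ and $w$ be the sum and difference of $1/p_1$ and $1/p_2$. We pass to subsequences whenever a limit is needed.

Since $\det T=\beta^{N-1}$, we have $\rho\ge|\beta|$. Bounded parameters would give $1-|\beta|=O(H)$ at $s_{\max}$, so one parameter tends to infinity. At $s_{\min}$, one reflection coefficient then tends to $1$ and the other to some $R_*$. By (7), the inequality $\beta>-1$ reads

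$$2g<(1-rh^2)^2+r(1-h^2)^2.$$

In the limit this gives $2(1-R_*)^2\le(1-R_*)^2$. Thus $R_*=1$ and $S\to0$.

We can now apply Lemma 2 at $s_{\min}$. There, by (18),

$$s\varepsilon\le\frac{1-rh^2}{1+rh^2}\le\frac{1-r}{1+r}+\tanh(sH)\le s(S+H),$$

and therefore

$$1-\|\rho\|_\infty\le(2+o(1))\,\tau(S+H).\tag{21}$$

In particular $S\gtrsim N^{-1/2}\gg H$. The lemma also excludes $\xi=-\infty$, so $\kappa\le1+o(1)$ at $s_{\min}$. By (18), $w^2\lesssim HS\ll S^2$.

At $s=s_{\max}$, formulas (8) and (18) now yield

$$\kappa\to0,\qquad|\mu|=\frac1c+o(1),\qquad\chi\sim\frac{sS}4\tanh(sH),\qquad\varepsilon\to0.$$

For $t=4\theta\vartheta/S$ we obtain $\cosh t-\chi\sinh t=1-\theta(1-1/c)+o(1)$. If $\theta>1$ is close to $1$, this violates (13). Hence $1-\|\rho\|_\infty\le(8+o(1))\vartheta/S$. Multiplying by (21) gives $(1-\|\rho\|_\infty)^2\le(16+o(1))\tau\vartheta$. □

## 7 Dirichlet Outer Conditions

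So far the outer conditions have changed with the staggered parameters. We finally show that the gain persists for a fixed boundary value problem, to which the bound $N^{-2/3}$ of Theorem 2 also applies.

**Theorem 5** *Let $L=0$, let $N$ be odd, and impose $u=0$ at $x=0$ and $x=1$. On the interfaces use the staggered Robin parameters $p_j=1/\ell_j$ from (17), with $S\asymp N^{-1/2}$, so that the end subdomains have the smaller parameter. Then $1-\|\rho\|_\infty\gtrsim N^{-1/2}$.*

*Proof* Write $p_1=p(1-\nu)$ and $p_2=p(1+\nu)$. Then $\nu=w/S\asymp N^{-1/4}$ and $pH=2\nu^2+O(\nu^4)$. We use the unscaled data $p_ju\pm u_x$, which leaves $\alpha$, $\beta$ and $G$ unchanged. The coefficients of the odd and even interior subdomains are

$$a_j=\frac{2p}{\sigma(s^2+p_j^2)+2cp_j},\qquad b_j=\frac{\sigma(p_1p_2-s^2)+c(p_{j+1}-p_j)}{\sigma(s^2+p_j^2)+2cp_j}.\tag{22}$$

The first entry of $B$ and the last entry of $D$ are replaced by

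$$b_*=\frac{\sigma p_2-c}{\sigma p_1+c}=b_1-\frac{a_1}{c+\sigma p_1}=b_1-\frac{a_1^2}{1+b_1}.$$

By Theorem 3 we can choose $Z=1+c_0S$, with a constant $c_0>0$, such that $Z^2\|\rho_Y\|_\infty\le1$ and $Z\le1+Hp_1$. We will show that $\rho<1/Z$ if $b_1\le0$, and that $\rho\ne1/Z$ if $b_1>0$. Since $b_1<0$ at $s_{\max}$, the theorem then follows by continuity in $s$.

*The case $b_1\le0$.* Here $b_2\le0$ as well. Let $\zeta=z^2$ with $0<|\zeta|\le Z$, and use the unknowns $zx_j,y_j$ in (5). Each interior subdomain maps its incoming data to its outgoing data with Euclidean norm at most $a_j+|z||b_j|$. The same holds at the ends, because $|z|\le c+\sigma p_1$.

Odd subdomains feed only even ones, and conversely. A nonzero solution therefore requires

$$1\le(a_1+|z||b_1|)(a_2+|z||b_2|)=\alpha+|z||G|+|z|^2\beta.$$

Since $\alpha<1$, (9) would give a root of $P$ in $(0,Z]$. This contradicts $Z\rho_Y<1$.

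*The case $b_1>0$.* From (22) and $c/\sigma\le s+N$ we get $s^2\lesssim\nu pN$. Thus $\iota:=s^2H/p=O(\nu)$ and $s^2H^2=O(\nu^3)$. Expanding (22) gives $a_j=1+O(\nu)$ and

$$\begin{aligned}&b_1=\nu+O(\nu^2+\iota),\qquad b_2=-\nu+O(\nu^2+\iota),\\&b_1+b_2=4\nu^2-\iota+O(\nu^4+\nu\iota),\qquad b_*=-1+4\nu^2+O(\nu^4).\end{aligned}\tag{23}$$

Suppose that, along a sequence $N\to\infty$, the number $1/\zeta$ is an eigenvalue with $|\zeta|=Z$. Put $\mathbf e:=(b_*,1)^T$, $W:=\operatorname{diag}(-\zeta,1)M_2$ and $f_i:=\mathbf e^TW(M_1M_2)^i\mathbf e$. The eigenvalue condition is $f_k=0$, where now $k:=(N-3)/2$.

The recurrence $f_{i+2}=\Theta f_{i+1}-\alpha^2f_i$ shows that $f_i$ is a constant multiple of $\alpha^i\sinh((k-i)\psi)$. Hence

$$(f_1^2-f_0f_2)\sinh^2(k\psi)=\alpha^2f_0^2\sinh^2\psi.$$

Both $W$ and $WM_1M_2$ are symmetric, so $f_0f_2-f_1^2$ is a Gram determinant. With $v:=1-\zeta$ and $(x,y)^T:=M_2\mathbf e$, this gives

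$$f_1^2-f_0f_2=\zeta a_2^2\det[\mathbf e,M_1M_2\mathbf e]^2=\frac{\zeta a_2^2a_1^4}{(1+b_1)^2}V^2,\qquad V:=y+(1+vb_1)x.$$

As $f_0$ and $\Theta$ are bounded, we conclude that

$$|V|\sinh(k\operatorname{Re}\psi)\lesssim|\sinh\psi|\lesssim1.\tag{24}$$

We first bound $V$ from below. Write $V=V_0+V_1v+V_2v^2$. At $\zeta=1$, the vector $M_2\mathbf e$ is $a_2/(c+\sigma p_1)$ times the pair of Robin data, at the second interface, of the solution with value $0$ and slope $1$ at the left end. Together with (23), this yields

$$\begin{aligned}V_0&=\frac{4p\sigma c\,a_2}{c+\sigma p_1}=8\nu^2-8\nu^3+O(\nu^4+\nu^2\iota),\\V_1&=-(b_1+b_2)(1+b_2)+(1+b_*)b_2(1+b_1+b_2)+b_1V_0\\&=-4\nu^2+\iota+8\nu^3+O(\nu^4+\nu\iota),\\V_2&=b_1b_2^2b_*=-\nu^3+O(\nu^4+\nu^2\iota).\end{aligned}$$

Let $\hat\zeta:=\zeta/|\zeta|=\zeta+O(\nu^2)$ and $Y:=\nu^2|1+\hat\zeta|+(\iota+\nu^3)|1-\hat\zeta|$. Note that $\nu^4+\nu^2\iota\lesssim\nu Y$. Using $-8+8v-v^2=2v-(2-v)(4-v)$, we obtain

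$$V=4\nu^2(1+\hat\zeta)+(\iota+2\nu^3)(1-\hat\zeta)+O(\nu Y).$$

The complex numbers $1+\hat\zeta$ and $1-\hat\zeta$ are orthogonal, so $|V|\gtrsim Y\gtrsim\nu^3$. By (24), it follows that $k\operatorname{Re}\psi\lesssim\log N$.

We next bound $\operatorname{Re}\psi$ from below. By (7) and (18), $\log(1/\alpha)\ge1-\alpha\ge E/2\gtrsim H/S$. Harnack's inequality, applied to (12), gives

$$k\operatorname{Re}\psi\gtrsim(1-\rho_Y)/S\gtrsim1.\tag{25}$$

If $s\ge N^{3/8}$, then $N^{-1/8}\lesssim sS\lesssim N^{1/8}$. By (18) and (19), both $1-\kappa$ and $(1-r)^2$ are then $\gtrsim N^{-1/4}$. Hence (15) and (25) give $k\operatorname{Re}\psi\gtrsim N^{1/4}$, a contradiction.

If $s\le N^{3/8}$, then $\chi\to0$, $\mu\to1$ and $E\sim2\nu^2$. By (9), $\psi^2=\nu^4((1-\zeta)^2+o(1))$. We may assume that $\zeta$ converges to a point $\zeta_*$ of the unit circle. If $\zeta_*\ne1$, then $k\operatorname{Re}\psi\gtrsim N^{1/2}$, again a contradiction. If $\zeta_*=1$, then $|V|\gtrsim\nu^2$ and $\psi=o(\nu^2)$, so (24) contradicts (25). □

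*Remark 2* Theorem 4 proves optimality only among staggered Robin conditions without overlap. We do not know whether parameter patterns of longer period can improve on the exponent $1/2$.
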